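# EXACT SPARSE SDP-RELAXATIONS CAN BE EXPONENTIALLY LARGER THAN DENSE ONES, ON AN OPEN SET OF QUADRATIC CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the moment-SOS hierarchy on time-invariant quadratic chains: one stage cost is summed along $n$ stages, two end costs are added, and the result is minimized over a box. We exhibit a nonempty open set of such costs, with five variables per stage and independent of $n$, on which the following holds for all large $n\equiv 2 \pmod 3$:

(a) The dense relaxation of order 32, whose size is polynomial in $n$, is exact.

(b) The sparse relaxation of order $r$, with one block for each pair of consecutive stages, has error at least $a/r^2$ for all $r\le 2^{n/12}$, where $a>0$ is a constant. Exactness also requires an order exponential in $n$ for any other blocks of bounded size with the running intersection property.

For almost every cost in this set, these problems have a unique minimizer, and it is nondegenerate. For the same costs and $n\equiv 0\pmod 3$, the sparse relaxation is exact at order 16. Thus exploiting sparsity can turn an exact semidefinite program of polynomial size into one of exponential size, and a generic choice of time-invariant quadratic costs does not prevent this.

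## 1. Introduction

This paper concerns the problems

$$\mathbf P_n:\qquad \min_{x\in \mathbf K}\ f(x):=q^-(x_1)+\sum_{k=2}^n q(x_{k-1},x_k)+q^+(x_n), \tag{1.1}$$

where each $x_k$ ranges over a fixed box, $\mathbf K$ is the product of these boxes, and the polynomials $q,q^-,q^+$ do not depend on $k$ or $n$.

Such chains are the model application of the sparse SDP-relaxations of Waki et al. [16] and Lasserre [10]. The examples in [10] are chained test functions and a discrete-time control problem. Lasserre proved that the sparse bounds converge to the minimum when the blocks of variables have the running intersection property. At order $r$, a block of $\kappa$ variables contributes $O(\kappa^{2r})$ moments, whereas the dense relaxation of [9] has $O(n^{2r})$.

This comparison is made at equal order. To conclude that sparsity pays, one must know that the order needed by the sparse hierarchy stays moderate as the chain grows. The experiments of [16] point that way. So does Nie's theorem [11] that the dense hierarchy is exact at a finite order for generic data. One might therefore expect that, for generic costs in (1.1), the sparse hierarchy is exact at a bounded order, at least whenever the dense one is.

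**Contribution.** We show that this is false, already for quadratic costs. There is an open set $\mathcal U$ of triples $(q,q^-,q^+)$ with the following properties for all large $n\equiv2\pmod 3$.

(a) The dense hierarchy is exact at an order independent of $n$.

(b) With the natural blocks, the error of the sparse hierarchy is at least a constant times $r^{-2}$ until $r$ is exponential in $n$.

(c) The exact order remains exponential for arbitrary blocks of bounded size with the running intersection property. It also remains exponential for arbitrary blocks that each lie within $n/20$ consecutive stages.

(d) For almost all data in $\mathcal U$ the minimizer is unique and satisfies the hypotheses of [11].

When $3$ divides $n$, the same data give a sparse relaxation that is exact at order 16. Adding two stages therefore changes the exact order from constant to exponential.

The set $\mathcal U$ is the same for all $n$, for the following reason. The cost favours a pattern of period three. If $n\equiv 2\pmod 3$, the pattern does not fit between the ends, and an optimal point must contain two interruptions, which we call *walls*. The walls repel each other and the ends with an exponentially decaying force. Moving a wall only exchanges one translate of the pattern for another. So many wall positions are optimal up to an exponentially small error, and no small time-invariant perturbation can break these ties. A sparse certificate must be almost tight at all of them, and this forces a high degree.

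**Link with related literature.** Nie and Demmel [12] showed that sparse and dense bounds can differ under the running intersection property. Nie, Qu, Tang and Zhang [13] characterized tightness of the sparse hierarchy, and gave an example with no splitting into nonnegative local polynomials. These are individual problems with a fixed number of variables. Henrion, Le Franc and Magron [7] obtain large exact orders by letting a parameter approach a degenerate value. Here the data range over a fixed open set and only the length grows.

On the positive side, Fantuzzi and Fuentes [5] give a test for finite convergence. Korda, Magron and Ríos-Zertuche [8] prove convergence rates, building on the splitting argument of Grimm, Netzer and Schweighofer [6]. They compare sparse and dense upper bounds, whereas we compare the two hierarchies on the same instances.

Several ingredients come from elsewhere. Exponentially interacting walls are the discommensurations of the Frenkel–Kontorova model; see Bak [1]. Our lower bound is a finite, quantitative relative of the fact that critical subsolutions of Hamilton–Jacobi equations can be chosen $C^{1,1}$ but not always $C^2$; see Bernard [2]. The dense certificate passes through a Boolean certificate of Sherali–Adams type [15]. Lemma 6.1 is in the spirit of the certificates for monomials on the cube of de Klerk and Laurent [3].

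Section 2 fixes notation, Section 3 states the results, and Section 4 proves them. Two general lemmas are proved in the appendix.

## 2. Notation and definitions

**2.1. Chains.** The indices $1,\dots,n$ are called *sites*. Site $k$ carries five variables

$$x_k=(z_k,y_k),\qquad z_k=(z_k^1,z_k^2,z_k^3,z_k^*)\in[0,1]^4,\qquad y_k\in[-1,1].$$

The box $\mathbf K\subset\mathbb R^{5n}$ is described by one inequality $g_i\ge0$ per variable, namely $z_k^j(1-z_k^j)\ge0$ or $1-y_k^2\ge 0$. We put $w_k:=z_k^*$. A vector $z$ is *Boolean* if its entries are 0 or 1.

The *data* are a triple $\mathbf q=(q,q^-,q^+)$ of polynomials of degree at most two, in 10, 5 and 5 variables. We identify $\mathbf q$ with its coefficient vector in $\mathbb R^{108}$.

**2.2. Relaxations.** A *cover* $\mathcal I=\{I_1,\dots,I_p\}$ is a family of sets of variables, called *blocks*, such that every variable, and the support of every monomial of $f$, lies in some block. It has the *running intersection property* if, after reordering, each $I_{j+1}\cap(I_1\cup\dots\cup I_j)$ is contained in one of $I_1,\dots,I_j$.

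The *dense* cover $\mathcal I_{\rm den}$ has a single block. The *natural* cover $\mathcal I_{\rm nat}$ has the blocks $(x_{k-1},x_k)$, $2\le k\le n$, and has the running intersection property.

For a block $I$ and $r\ge1$, let $\mathcal C_r(I)$ be the cone of polynomials $\sigma_0+\sum_{i\in I}\sigma_ig_i$, where the $\sigma_i$ are sums of squares in the variables of $I$ and each summand has degree at most $2r$. The relaxation $\mathbf Q_r(\mathcal I)$ minimizes $L(f)$ over linear functionals $L$ with $L(1)=1$ that are nonnegative on every $\mathcal C_r(I_j)$.

This is the semidefinite program of [10, (3.5)], with each box constraint repeated in every block containing its variable. The redundant ball constraints of [10] lie in $\mathcal C_1(I_j)$, so adding them changes nothing.

Integration against the uniform probability measure on $\mathbf K$ is strictly feasible. Hence, as in [10, Theorem 3.6(b)],

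$$\inf\mathbf Q_r(\mathcal I)=\sup\Big\{\tau:\ f-\tau\in\sum_j\mathcal C_r(I_j)\Big\}\le\min\mathbf P_n. \tag{2.1}$$

The relaxation is *exact* if equality holds on the right.

## 3. Main result

**3.1. An open set of chains.** Let $e_1,e_2,e_3,e_*$ be the unit vectors of $\mathbb R^4$. We call $(e_1,e_2)$, $(e_2,e_3)$ and $(e_3,e_1)$ *bulk pairs*. The bulk pairs together with $(e_3,e_*)$ and $(e_*,e_1)$ are the *admissible pairs*. Define

$$\nu(z):=1-\sum_i z^i+2\sum_{i<j}z^iz^j,\qquad \pi_j(z):=1-z^j+\sum_{i\ne j}z^i,\qquad \Gamma(z):=\sum_iz^i(1-z^i),$$

$$\pi(z,\bar z):=\nu(z)+\nu(\bar z)+\sum_{(e_i,e_j)\text{ not admissible}}z^i\bar z^j .$$

At Boolean points, $\Gamma=0$, and $\pi$ and $\pi_j$ are nonnegative integers. There $\pi$ vanishes exactly on the admissible pairs, and $\pi_j$ exactly at $e_j$.

For parameters $\eta,M>0$, let $\mathbf q_0$ be given by

$$\begin{aligned}
q_0(x,\bar x)&:=5\pi(z,\bar z)+\bar z^*+M\Gamma(\bar z)+\tfrac12\big(\bar y-\tfrac12y\big)^2-\eta\,(z^*\bar y-\bar z^*y),\\
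q_0^-(x)&:=5\pi_1(z)+M\Gamma(z)+\tfrac38y^2-\eta y,\\
q_0^+(x)&:=5\pi_3(z)+\eta y .
\end{aligned}\tag{3.1}$$

Let $\mathcal U\subset\mathbb R^{108}$ be the set of data all of whose coefficients differ from those of $\mathbf q_0$ by less than $\eta^3$.

**Theorem 3.1.** *One can choose $\eta,M,a>0$ and $n_0$ so that (a)–(d) hold for every $\mathbf q\in\mathcal U$ and every $n\ge n_0$ with $n\equiv2\pmod3$.*

(a) *$f-\min\mathbf P_n$ has a dense certificate of degree at most 64. Hence $\mathbf Q_{32}(\mathcal I_{\rm den})$ is exact.*

(b) *For $1\le r\le2^{n/12}$,*
$$\min\mathbf P_n-\inf\mathbf Q_r(\mathcal I_{\rm nat})\ \ge\ a\,r^{-2}.$$

(c) *If each block of a cover $\mathcal I$ lies within $n/20$ consecutive sites, then $\mathbf Q_r(\mathcal I)$ is not exact for $r\le2^{n/25}$. If $\mathcal I$ has the running intersection property and blocks of at most $\kappa$ variables, then $\mathbf Q_r(\mathcal I)$ is not exact for $r\le2^{\gamma_\kappa n}$ and $n\ge n_\kappa$. Here $\gamma_\kappa>0$ and $n_\kappa$ depend only on $\kappa$.*

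(d) *Every global minimizer satisfies linear independence of the active constraints, strict complementarity and the second order sufficient condition. The minimizer is unique unless $\mathbf q$ belongs to a meagre set of Lebesgue measure zero, which does not depend on $n$.*

*In addition:*

(e) *For every $\mathbf q\in\mathcal U$ and every $n$ divisible by 3, $\mathbf Q_{16}(\mathcal I_{\rm nat})$ is exact.*

The proof occupies §4. Parts (b) and (c) follow from a statement that does not mention sums of squares.

**Theorem 3.2.** *With $\eta,M$ as above, there are $a_1,C>0$, and for each $\mathbf q\in\mathcal U$ a number $\lambda\in[0.49,0.51]$, with the following property. Let $n\ge11$ and $n\equiv2\pmod3$. Let $J_1,J_2$ be disjoint intervals of $L$ sites each, with $\ell$ sites between them. Suppose that*

$$f-\tau=F_1+F_2,$$

*where $F_1,F_2$ are polynomials of degree at most $2r$ that are nonnegative on $\mathbf K$, $F_1$ involves no site of $J_2$, and $F_2$ involves no site of $J_1$. Then*

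$$\min\mathbf P_n-\tau\ \ge\ a_1\lambda^{3\ell}r^{-2}-C\lambda^{L/2}. \tag{3.2}$$

This is proved in §4.4.

**3.2. Computational complexity.** For the lengths in (a)–(d), an exact dense relaxation has $O(n^{64})$ moments. An exact sparse relaxation of any of the kinds in (b) and (c) has a moment matrix with exponentially many rows.

Part (b) also concerns moderate accuracy. For $a2^{-n/6}\le\epsilon\le a$, the natural sparse hierarchy needs order at least $\sqrt{a/\epsilon}$ to reach error $\epsilon$.

**3.3. A consequence for sparse representations.** The sparse Positivstellensatz [10, Corollary 3.9] applies to the polynomial below, but only at exponential degree.

**Corollary 3.3.** *Let $\mathbf q\in\mathcal U$, and let $n\equiv2\pmod3$ be large. The quadratic polynomial $f-\min\mathbf P_n+2^{-n}$ is strictly positive on $\mathbf K$ and has a Putinar representation of degree at most 64. Each of its sparse Putinar representations on the natural blocks has degree greater than $2^{n/12}$.*

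*Proof.* Use Theorem 3.1(a), (b) and (2.1), together with $2^{-n}<a2^{-n/6}$. □

**Remark 3.4.** Theorem 3.2 uses only nonnegativity on $\mathbf K$. The lower bounds therefore hold for any choice of local cones of nonnegative polynomials of degree at most $2r$, including those of Schmüdgen and Handelman type.

## 4. Proofs

The constants in $O(\cdot)$ are absolute: they do not depend on $n$, $\mathbf q$, $\eta$ or $M$. We take $\eta$ sufficiently small and $M$ sufficiently large.

**4.1. Elimination of the variables $y_k$.** Write

$$q=H^0(z,\bar z)+Q(y,\bar y)-p(z,\bar z)\,y-\bar p(z,\bar z)\,\bar y,$$

where $Q$ is a quadratic form and $p,\bar p$ are affine. We first arrange that $p$ and $\bar p$ vanish on the bulk pairs.

Let $Y,P$ be linear forms on $\mathbb R^4$ vanishing at $e_*$, and substitute $y_k=u_k+Y(z_k)$. Add $P(\bar z)\bar u-P(z)u$ to $q$, add $P(z)u$ to $q^-$, and subtract $P(z)u$ from $q^+$. These terms telescope, so $f$ is unchanged. The functions $p,\bar p$ become

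$$p-\partial_1Q(Y(z),Y(\bar z))+P(z),\qquad \bar p-\partial_2Q(Y(z),Y(\bar z))-P(\bar z).$$

Their vanishing on the bulk pairs is a system of six linear equations for the six coefficients of $Y$ and $P$. Eliminating $P$ leaves a $3\times3$ system. At $\mathbf q_0$ its right side is zero, and its matrix has diagonal entries $5/4$ and other entries $-1/2$, so it is invertible. For $\mathbf q\in\mathcal U$ there is therefore a solution with $Y,P=O(\eta^3)$.

In the variables $(z,u)$ the new data are still within $O(\eta^3)$ of (3.1), and we keep the names $H^0,p,\bar p$. Let $H^\pm(z)$ and $-p^\pm(z)u$ be the parts of $q^\pm$ of degree 0 and 1 in $u$. Then

$$f=H(z)+\tfrac12\langle u,Au\rangle-\langle\rho(z),u\rangle, \tag{4.1}$$

where

$$H=H^-(z_1)+\sum_{k=2}^nH^0(z_{k-1},z_k)+H^+(z_n),\qquad \rho_k=\bar p(z_{k-1},z_k)+p(z_k,z_{k+1}).$$

The missing summands of $\rho_1$ and $\rho_n$ are $p^-(z_1)$ and $p^+(z_n)$.

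The matrix $A$ is tridiagonal. Its interior diagonal entries equal some $\alpha$, its two extreme diagonal entries are $\alpha^\pm$, and its off-diagonal entries equal $-\beta$. Up to $O(\eta^3)$ we have $\alpha=5/4$, $\alpha^\pm=1$ and $\beta=1/2$. In particular $A-\frac15\mathrm{Id}$ is diagonally dominant with positive diagonal.

Let $\lambda=\frac12+O(\eta^3)$ solve $\beta(\lambda+\lambda^{-1})=\alpha$, and put $\theta^\pm:=(\beta/\lambda-\alpha^\pm)/(\alpha^\pm-\beta\lambda)=O(\eta^3)$. The matrix $G:=A^{-1}$ is given by

$$G_{ij}=c_n\,\lambda^{j-i}\big(1+\theta^-\lambda^{2(i-1)}\big)\big(1+\theta^+\lambda^{2(n-j)}\big),\qquad i\le j, \tag{4.2}$$

where $c_n^{-1}=\beta(\lambda^{-1}-\lambda)(1-\theta^-\theta^+\lambda^{2n-2})$, so that $c_n=\frac43+O(\eta^3)$. Indeed, the factors depending on $i$ and on $j$ solve the interior recurrence. They satisfy the first and the last row of $A$ respectively, and $c_n^{-1}$ is their Wronskian.

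Completing the square gives

$$f=\tfrac12\langle u-G\rho,\,A(u-G\rho)\rangle+E(z),\qquad E:=H-\tfrac12\langle\rho,G\rho\rangle. \tag{4.3}$$

For $z\in[0,1]^{4n}$, the minimizing values $y_k=(G\rho)_k+Y(z_k)$ are affine in $z$ and of size $O(\eta)$. We may thus assume $|y_k|\le\frac12$, and $\min\mathbf P_n$ is the minimum of $E$ on $[0,1]^{4n}$.

The polynomial $E$ is quadratic, and every $(z_k^j)^2$ has coefficient $-M+O(\eta^2)<0$ in it. Hence all its minimizers on the cube are Boolean.

**4.2. The reduced objective at Boolean points.** Let $\rho^-\in\mathbb R^n$ be supported at site 1, with value $p^-(e_1)=\eta+O(\eta^3)$. Let $\rho^+$ be supported at site $n$, with value $p^+(e_3)=-\eta+O(\eta^3)$. For $2\le s\le n-1$, let $\rho^s$ be supported at $s-1,s,s+1$, with values

$$\big(p(e_3,e_*),\ \ \bar p(e_3,e_*)+p(e_*,e_1),\ \ \bar p(e_*,e_1)\big)=(-\eta,0,\eta)+O(\eta^3).$$

This is the contribution to $\rho$ of a wall $z_s=e_*$. Put $\tilde\rho:=\rho^-+\rho^++\sum_{s=2}^{n-1}w_s\rho^s$.

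**Lemma 4.1.** *At Boolean points,*

$$-\tfrac12\langle\tilde\rho,G\tilde\rho\rangle=\mathrm{const}+\sum_{s}\big(\sigma+V(s)\big)w_s+\sum_{s<t}W(s,t)\,w_sw_t,$$

*where $2\le s,t\le n-1$, the numbers $\sigma$ and $W(s,s+1)$ are $O(\eta^2)$, and*

$$V(s)=(2+O(\eta))\,\eta^2(\lambda^{s-1}+\lambda^{n-s}),\qquad W(s,t)=(3+O(\eta))\,\eta^2\lambda^{t-s}\quad(t-s\ge2). \tag{4.4}$$

*Proof.* Set $W(s,t):=-\langle\rho^s,G\rho^t\rangle$. If $t-s\ge2$, only entries $G_{ij}$ with $i\le j$ occur, so the sum factors by (4.2):

$$W(s,t)=-c_n\cdot\lambda^{-s}\big(\tfrac32\eta+O(\eta^3)\big)\cdot\lambda^{t}\big(-\tfrac32\eta+O(\eta^3)\big).$$

In the same way, $-\langle\rho^s,G(\rho^-+\rho^+)\rangle$ has the form stated for $V(s)$.

It remains to treat $-\frac12\langle\rho^s,G\rho^s\rangle$. Expand (4.2) into four terms. The terms containing neither or both of $\theta^\pm$ depend only on $j-i$, and they contribute a number $\sigma$ independent of $s$. The other two contribute $O(\eta^5)(\lambda^{2(s-1)}+\lambda^{2(n-s)})$, which we include in $V(s)$. □

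From here through §4.6 we assume $n\equiv2\pmod3$ and $n\ge11$.

For Boolean $z$ and $2\le k\le n$, *edge $k$* joins the sites $k-1$ and $k$. It is *regular* if $(z_{k-1},z_k)$ is admissible, unless $z_k=e_*$ and $3\mid k$. We add an edge 1 at site 1, regular if $z_1=e_1$, and an edge $n+1$ at site $n$, regular if $z_n=e_3$. Let $d_k\in\{0,1\}$ indicate that edge $k$ is not regular.

Define a height $h_k\in\{0,1,2\}$, depending only on $z_k$, by

$$h_k:=(k-j)\bmod3\ \text{ if }z_k=e_j\text{ with }j\in\{1,2\},\qquad h_k:=k\bmod3\ \text{ otherwise}.$$

Checking the five admissible pairs gives

$$h_k-h_{k-1}=w_k\quad\text{on every regular edge }2\le k\le n. \tag{4.5}$$

On an admissible edge that is not regular, $h_k-h_{k-1}=-2$.

If all edges are regular, then $h_1=0$ and $h_n=2$, so there are exactly two walls. The points with all edges regular are therefore the *two-wall words*

$$(e_1e_2e_3)^{m_0}\,e_*\,(e_1e_2e_3)^{m_1}\,e_*\,(e_1e_2e_3)^{m_2},\qquad m_0,m_1,m_2\ge1 .$$

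Let $S$ and $T$ be the sets of sites in $[2,n-1]$ congruent to 1 and to 2 modulo 3. The wall positions $(s,t)$ range over $\mathcal W:=\{(s,t)\in S\times T:\ t-s\ge4\}$. We write $x(s,t)\in\mathbf K$ for the corresponding word, completed by its minimizing $y$.

A *$k$-term* is a function on Boolean points that depends on at most four sites, including those of edge $k$, and is nonnegative whenever edge $k$ is regular. Given a list of functions, each attached to a set of sites, its *load* at a site is the sum of the sup norms of the functions attached to that site.

**Lemma 4.2.** *There is a constant $E_\infty$ such that, at Boolean points,*

$$E=E_\infty+\sum_{k=1}^{n+1}D_k+\sum_sV(s)w_s+\sum_{t-s\ge2}W(s,t)w_sw_t+R . \tag{4.6}$$

*Here $D_k$ depends only on the sites of edge $k$, and $d_k\le D_k\le O(1)\,d_k$. The function $R$ is a sum of $k$-terms, $1\le k\le n+1$, each vanishing when its edge $k$ is regular. For each $k$ their sup norms add up to $O(\eta^2)$, and their load is $O(\eta^2)$ at every site.*

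*Proof.* On the five admissible pairs we can write

$$H^0(z,\bar z)=\mu+\omega\bar z^*+\chi(\bar z)-\chi(z),\qquad \omega=1+O(\eta^3),\quad \mu,\chi=O(\eta^3), \tag{4.7}$$

with $\chi$ linear. Indeed, the cycle $e_1e_2e_3$ determines $\mu$, and the cycle $e_1e_2e_3e_*$ then determines $\omega$. The remainder sums to zero on both cycles, so it is a difference $\chi(\bar z)-\chi(z)$.

For $2\le k\le n$ put

$$D_k:=H^0(z_{k-1},z_k)-\mu-\chi(z_k)+\chi(z_{k-1})+\sigma w_k-(\omega+\sigma)(h_k-h_{k-1}).$$

This vanishes on regular edges by (4.5). It equals $3(\omega+\sigma)\ge1$ on the other admissible edges, and is at least $3-O(\eta^2)\ge1$ on edges that are not admissible.

Define $D_1$ and $D_{n+1}$ by subtracting from

$$H^-(z_1)-\chi(z_1)-(\omega+\sigma)h_1\quad\text{and}\quad H^+(z_n)+\chi(z_n)+(\omega+\sigma)h_n-\sigma w_n$$

their values at $e_1$ and $e_3$ respectively. The terms $5\pi_1$ and $5\pi_3$ give $D_1\ge d_1$ and $D_{n+1}\ge d_{n+1}$. By telescoping,

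$$H+\sigma\sum_{s=2}^{n-1}w_s=\mathrm{const}+\sum_kD_k .$$

Next, write $\rho-\tilde\rho=\sum_{k=1}^{n+1}\delta^k$ as follows. For $2\le k\le n$, the entries of $\delta^k$ at the sites $k-1,k$ are

$$(p,\bar p)(z_{k-1},z_k)-w_k\,(p,\bar p)(e_3,e_*)-w_{k-1}\,(p,\bar p)(e_*,e_1),$$

and its other entries are zero. The vector $\delta^1$ collects $p^-(z_1)-p^-(e_1)$ and the remaining multiple of $w_1$, and $\delta^{n+1}$ is defined similarly. Each $\delta^k$ depends only on the sites of edge $k$, has size $O(\eta)$, and is supported within distance two of $k$. It vanishes when edge $k$ is regular, because $p$ and $\bar p$ vanish on bulk pairs.

Lemma 4.1 now gives (4.6) with

$$R=-\tfrac12\sum_k\langle\delta^k,G(\rho+\tilde\rho)\rangle+\sum_sW(s,s+1)w_sw_{s+1}.$$

The entry $(\rho+\tilde\rho)_j$ is affine in $z_{j-1},z_j,z_{j+1}$, with coefficients $O(\eta)$. So the first sum splits into functions of at most three sites, with norms $O(\eta^2\lambda^{|k-j|})$. In the second sum, $w_sw_{s+1}$ vanishes when edge $s+1$ is regular. Summing geometric series gives the stated bounds. □

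By (4.6),

$$f(x(s,t))=E_\infty+V(s)+V(t)+W(s,t),\qquad (s,t)\in\mathcal W, \tag{4.8}$$

while $E\ge E_\infty+\frac12$ at all other Boolean points. Let $\Delta$ be the minimum of $V(s)+V(t)+W(s,t)$ over $\mathcal W$. Spacing the walls evenly shows that

$$\min\mathbf P_n=E_\infty+\Delta,\qquad 0<\Delta=O(\eta^2\lambda^{n/3}), \tag{4.9}$$

and that every global minimizer is one of the points $x(s,t)$.

**4.3. Proof of Theorem 3.1(a).** We claim that, at Boolean points, $E-\min\mathbf P_n$ is a sum of nonnegative functions of at most four sites, with load $O(1)$.

Put $\hat V:=\min(V,\Delta)$. Put $\hat W:=\min(W,\Delta)$ on $\mathcal W$, and $\hat W:=0$ on the rest of $S\times T$. Let

$$U_S:=\sum_{s\in S}\hat V(s)w_s,\qquad U_T:=\sum_{t\in T}\hat V(t)w_t,\qquad Z:=U_S+U_T+\sum_{S\times T}\hat W(s,t)w_sw_t-\Delta .$$

By (4.4), (4.6) and (4.9),

$$E-\min\mathbf P_n=\sum_kD_k+R+Z+N, \tag{4.10}$$

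where $N$ is a nonnegative combination of monomials $w_s$ and $w_sw_t$, with load $O(\eta^2)$.

To treat $Z$, write

$$\sum_{s\in S}w_s=1+b_S,\qquad \sum_{t\in T}w_t=1+b_T .$$

On a regular edge, the indicator of $\{h_k\ge1\}$ increases exactly at a wall with $k\equiv1$, and that of $\{h_k\ge2\}$ exactly at a wall with $k\equiv2$. Telescoping these indicators writes each of $b_S,b_T$ as a sum over the edges $1\le k\le n+1$. The $k$th summand depends only on the sites of edge $k$, is bounded by 2 in absolute value, and vanishes when that edge is regular.

With $c(s,t):=\hat V(s)+\hat V(t)+\hat W(s,t)-\Delta$, expansion gives

$$Z=\sum_{S\times T}c(s,t)\,w_sw_t-U_Sb_T-U_Tb_S+\Delta\,(b_S+b_T+b_Sb_T). \tag{4.11}$$

Everything after the first sum splits into $k$-terms. In the first sum, $|c(s,t)|\le2\Delta$. On $\mathcal W$ we have $c(s,t)\ge0$: either one of the three truncated numbers equals $\Delta$, or none was truncated and the definition of $\Delta$ applies.

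A pair with $c(s,t)<0$ therefore has $t=s+1$ or $t<s$. In the first case $-w_sw_t$ is a $t$-term. In the second case $w_sw_t=1$ forces $h_t=2$ and $h_s=1$, so

$$-w_sw_t=\sum_{k=t+1}^{s}w_sw_t\,(h_k-h_{k-1}),$$

and the $k$th summand is a $k$-term by (4.5).

Thus $Z$ is a sum of nonnegative two-site functions and of $k$-terms. All their sup norms together add up to $O(n^3\Delta)$, which is $O(\eta^2)$ by (4.9).

For small $\eta$ and each $k$, the $k$-terms $\psi$ occurring in $R+Z$ now satisfy $\sum\|\psi\|_\infty\le1$. Replace each of them by $\psi+\|\psi\|_\infty d_k\ge0$, and replace $D_k$ by $D_k-\big(\sum\|\psi\|_\infty\big)d_k\ge0$. With (4.10), this proves the claim.

The load bound does not involve $M$, since $\Gamma$ vanishes at Boolean points. For $M$ larger than an absolute constant, Lemma 6.1 with $m=16$ therefore gives a certificate of order 32 for $E-\min\mathbf P_n$. The first summand in (4.3) is a sum of squares of affine functions. Adding it proves (a). □

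**4.4. Proof of Theorem 3.2.** In this subsection the positive constants $c,C,C_0,C_1$ may depend on the fixed number $\eta$, but on nothing else. Assume that $J_1$ lies to the left of $J_2$. Note that $\tau\le\min\mathbf P_n$.

We construct a parallelogram with three almost optimal vertices, and show that $F_1+F_2$ must then be small at the fourth.

Let $m$ be the least integer with

$$\lambda^m\le c_0\lambda^\ell/r, \tag{4.12}$$

where $c_0$ is a small constant to be chosen, so small that $m\ge2$. If $m>L/2-5$, then $\lambda^{3\ell}r^{-2}\le C\lambda^{L/2}$, and (3.2) is trivial. So assume $m\le L/2-5$.

*Step 1: the parallelogram.* Choose $s_0\in S$ and $t_0\in T$ within distance two of the midpoints of $J_1$ and $J_2$. Let $s_1$ be the last site of $S$ with at least $m$ sites of $J_1$ to its right. Let $t_1$ be the first site of $T$ with at least $m$ sites of $J_2$ to its left. Then $s_0\le s_1$, $t_1\le t_0$, all four pairs $(s_i,t_j)$ lie in $\mathcal W$, and $t_1-s_1\le2m+\ell+5$.

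Moving the first wall from $s_0$ to $s_1$ changes $z$ only on $[s_0,s_1]$, in a way that does not depend on the second wall. The same holds with the roles exchanged. Since the minimizing $y$ is affine in $z$,

$$x(s_i,t_j)=x^0+i\xi+j\zeta,\qquad i,j\in\{0,1\}.$$

By (4.4) and (4.8), $f-E_\infty\le C_1\lambda^{L/2}$ at $x^0$, $x^0+\xi$ and $x^0+\zeta$. Put

$$\epsilon:=\min\mathbf P_n-\tau+C_1\lambda^{L/2}.$$

Then $\Delta\le\epsilon$, and $F_1+F_2\le\epsilon$ at those three points. At the fourth point,

$$(F_1+F_2)(x^0+\xi+\zeta)\ \ge\ W(s_1,t_1)-\Delta\ \ge\ c\lambda^{2m+\ell}-\epsilon. \tag{4.13}$$

We may assume $\epsilon\le r^{-2}$, since otherwise (3.2) holds.

*Step 2: a bound on third derivatives.* Let $\xi'$ be $\xi$ with its entries in $J_1$ set to zero, and let $\zeta'$ be $\zeta$ with its entries in $J_2$ set to zero. These vectors have only $y$-entries. The changes in $\rho$ are bounded and supported in $[s_0-1,s_1+1]$ and $[t_1-1,t_0+1]$. So (4.2) gives $\|\xi'\|_2,\|\zeta'\|_2\le C_0\lambda^m$.

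Put $\varrho:=4C_0\lambda^m$ and

$$\Phi(v_1,v_2):=F_1(x^0+v_1\xi'+v_2\zeta').$$

For $|v_1|,|v_2|\le1/\varrho$ the argument lies in $\mathbf K$. At $x^0$ the gradient of $f$ with respect to $y$ vanishes, and its Hessian $A$ is bounded. On that square we therefore have

$$0\le\Phi\le f-\tau\le r^{-2}+C\varrho^2(v_1^2+v_2^2).$$

Apply Lemma 6.2 to $\Phi(\cdot/\varrho)$. If $c_0$ is small enough, all third derivatives of $\Phi$ on $[-1,1]^2$ are bounded in absolute value by $\vartheta:=Cr\lambda^{3m}$.

*Step 3: the fourth vertex.* As $F_1$ does not involve $J_2$, we have $\Phi(0,1)=F_1(x^0+\zeta)\le\epsilon$. Also $\Phi(0,0)\le\epsilon$ and $\Phi(0,\frac12)\ge0$. Hence $\partial_2^2\Phi\le8\epsilon$ at some point of $\{0\}\times[0,1]$. By Step 2,

$$\partial_2^2\Phi(1,v)\le8\epsilon+3\vartheta,\qquad |v|\le1 .$$

Let $\Psi(v):=F_1(x^0+\xi+v\zeta')$. As $F_2$ does not involve $J_1$,

$$\Psi(v)-\Phi(1,v)=f(x^0+\xi+v\zeta')-f(x^0+\xi'+v\zeta').$$

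The right side is affine in $v$, because $f$ is quadratic. So $\Psi''\le8\epsilon+3\vartheta$ on $[-1,1]$. We also have $\Psi(0)\le\epsilon$, and $\Psi(-1)\ge0$ because $x^0+\xi-\zeta'\in\mathbf K$. It follows that

$$F_1(x^0+\xi+\zeta)=\Psi(1)\le10\epsilon+3\vartheta .$$

The same argument applies to $F_2$, with $\xi$ and $\zeta$ exchanged. Comparing with (4.13) gives

$$c\lambda^{2m+\ell}\le21\epsilon+Cr\lambda^{3m}.$$

By (4.12), the last term is at most half the left side if $c_0$ is small enough. The minimality of $m$ then gives $\epsilon\ge a_1\lambda^{3\ell}r^{-2}$, which is (3.2). □

**4.5. Proof of Theorem 3.1(b) and (c).** Suppose that no block of $\mathcal I$ meets both $J_1$ and $J_2$. Given a certificate as in (2.1), let $F_2$ be the sum of its terms from blocks meeting $J_2$, and let $F_1$ be the sum of the others. Theorem 3.2 applies, so (3.2) holds with $\tau=\inf\mathbf Q_r(\mathcal I)$.

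For the natural cover, take $\ell=1$ and $L=\lfloor(n-1)/2\rfloor$. Since $\lambda^{n/4}\le2^{-n/5}$ and $r^{-2}\ge2^{-n/6}$, this proves (b) for large $n$.

For blocks lying within $n/20$ consecutive sites, take $\ell=\lceil n/20\rceil$ and $L=\lfloor(n-\ell)/2\rfloor$. The right side of (3.2) is positive for $r<c\lambda^{-7n/160}$. This range includes $r\le2^{n/25}$ when $n$ is large.

Finally, let $\mathcal I$ have the running intersection property and blocks of size at most $\kappa$. Join two variables if they share a block. The blocks form a tree decomposition of this graph. By the standard separator property of tree decompositions [14], there is a block $I$ whose removal leaves no component with more than half of the $5n$ variables.

Delete the sites that meet $I$. At most $\kappa+1$ intervals remain. The variables of any such interval with at least two sites lie in one component. This is because the monomials $z_k^iz_k^j$ ($i\ne j$), $y_{k-1}y_k$, $w_{k-1}y_k$ and $w_ky_{k-1}$ all occur in $f$.

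Put $L_j:=n\,(24(\kappa+1))^{-j}$, and take $n$ so large that $L_{\kappa+3}\ge1$. For some $1\le j\le\kappa+2$, no interval has its length in $[L_{j+1},L_j)$. Call an interval *long* if its length is at least $L_j$. The number of sites outside the long intervals is at most

$$\kappa+(\kappa+1)L_{j+1}\le L_j/12 .$$

The long intervals thus contain more than half of the variables, so two consecutive ones lie in different components. No block meets both.

Their facing parts give intervals $J_1,J_2$ with $L=\lceil L_j\rceil$ and $\ell\le L/12$. The right side of (3.2) is then positive for $r<c\lambda^{-L/8}$. As $L\ge L_{\kappa+2}$, part (c) follows. □

**4.6. Proof of Theorem 3.1(d).** At $x(s,t)$ the active constraints are exactly those on $z$, and their gradients are signed coordinate vectors. Their multipliers are $M+O(1)>0$. The tangent space consists of the $y$-directions, on which the Hessian of the Lagrangian is $A\succeq\frac15\mathrm{Id}$. This gives the three conditions.

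For fixed $n,s,t$, the value $f(x(s,t))$ is a rational function of $\mathbf q$. Its derivative with respect to the coefficient of $y$ in $q^-$ is the coordinate $y_1$ of $x(s,t)$. At $\mathbf q_0$, formula (4.2) gives

$$y_1=\big(G(\rho^-+\rho^+)\big)_1-4\eta\,(2^{-s}+2^{-t}),$$

which determines $(s,t)$. Different pairs therefore give different rational functions. So, over all $n$, ties occur only on a countable union of proper algebraic subsets. □

**4.7. Proof of Theorem 3.1(e).** Let $3\mid n$. Now call an edge $2\le k\le n$ regular only if it carries a bulk pair, keep the two end conditions, and define $d_k$ accordingly. With the notation of (4.7), set

$$D_k:=H^0(z_{k-1},z_k)-\mu-\chi(z_k)+\chi(z_{k-1})-\tfrac\omega2(w_k-w_{k-1}).$$

Collect the end terms in $D_1$ and $D_{n+1}$ as before. At Boolean points $H=\mathrm{const}+\sum_kD_k$, and $\frac13d_k\le D_k\le O(1)\,d_k$.

Write $\rho=\rho^-+\rho^++\sum_k\delta^k$. Here $\delta^k$ has the entries $(p,\bar p)(z_{k-1},z_k)$ at the sites of edge $k$, while $\delta^1$ and $\delta^{n+1}$ have the single entries $p^-(z_1)-p^-(e_1)$ and $p^+(z_n)-p^+(e_3)$. Put $u^\circ:=G(\rho^-+\rho^+)$ and $v:=u-u^\circ$. Every site lies on two edges, so (4.1) becomes

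$$f=\mathrm{const}+\tfrac12\big\langle v,(A-\tfrac15\mathrm{Id})v\big\rangle+\tfrac1{20}\sum_k\ \sum_{j\in\text{edge }k}(v_j-10\delta^k_j)^2+B(z),$$

where

$$B:=H-\sum_k\big(5\|\delta^k\|_2^2+\langle\delta^k,u^\circ\rangle\big).$$

By diagonal dominance, the two middle terms are sums of squares of affine functions, each supported in one natural block.

At Boolean points, the $k$th correction in $B$ is $O(\eta^2)\,d_k$. So $B$ minus its value at the word $(e_1e_2e_3)^{n/3}$ is a sum of nonnegative functions of single edges, with load $O(1)$. Every $(z_k^j)^2$ has coefficient $-M+O(\eta^2)$ in $B$, and Lemma 6.1 applies with $m=8$.

We obtain a certificate of order 16 on the natural blocks. It vanishes at the feasible point given by that word and $u=u^\circ$, so the relaxation is exact. □

## 5. Conclusion

The running intersection property ensures that sparse relaxations converge, but it does not ensure that they are cheaper than dense ones. On an open set of time-invariant quadratic chains, and for large $n\equiv2\pmod3$, the dense hierarchy reaches the minimum at polynomial size, while every sparse hierarchy with bounded blocks and that property needs exponential size. The near ties responsible for this come from time invariance itself, which is why they survive generic perturbations of the costs.

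The result has definite limits. The set $\mathcal U$ is small, and we do not claim that this behaviour is typical. Openness refers to quadratic, time-invariant perturbations, with the box fixed. We have not treated $n\equiv1\pmod 3$, nor hierarchies that use auxiliary variables, denominators or added optimality conditions. The orders 16 and 32 are not optimized and are too large for computation. Finally, the problems themselves are easy, since one can compare the $O(n^2)$ points $x(s,t)$. The exponential cost is due to the sparse form of the certificate.

## 6. Appendix

**6.1. From Boolean points to the cube.** In this subsection $z_1,z_2,\dots$ are scalar variables and $g_i=z_i(1-z_i)$.

**Lemma 6.1.** *Let $B$ be a quadratic polynomial whose restriction to Boolean points is $\sum_j\psi_j$, where each $\psi_j\ge0$ depends on a set $I_j$ of at most $m$ variables. Suppose that, for every $i$, we have $\sum_{j:\,i\in I_j}\|\psi_j\|_\infty\le\Lambda$ and the coefficient of $z_i^2$ in $B$ is at most $-4^m\Lambda$. Then*

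$$B\in\sum_j\mathcal C_{2m}(I_j)+\sum_i\mathbb R_{\ge0}\,g_i .$$

*Proof.* Call $z_i$ and $1-z_i$ *literals*. A literal $l_i$ in the variable $z_i$ satisfies

$$l_i=l_i^2+g_i,\qquad 1-l_i^2=(1-l_i)^2+2g_i .$$

By telescoping, if $P$ is a product of literals, possibly with repetitions, then $1-P^2$ has a certificate of degree $2\deg P$.

Expand a product $\prod_{i\in I_j}l_i=\prod_{i\in I_j}(l_i^2+g_i)$. The terms with at most one factor $g_i$ lie in $\mathcal C_m(I_j)$. Each other term has the form $g_ig_kP$, where $P$ is a product of at most $2m-4$ literals. It satisfies

$$g_ig_kP+\tfrac18(g_i+g_k)=\tfrac12\Big[(g_i+g_kP)^2+g_k^2(1-P^2)+g_i\big(z_i-\tfrac12\big)^2+g_k\big(z_k-\tfrac12\big)^2\Big]\in\mathcal C_{2m}(I_j).$$

Hence $\prod_{i\in I_j}l_i+2^m\sum_{i\in I_j}g_i\in\mathcal C_{2m}(I_j)$.

The multilinear extension $\hat\psi_j$ is a combination of at most $2^m$ such products, with coefficients in $[0,\|\psi_j\|_\infty]$. So

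$$\hat\psi_j+4^m\|\psi_j\|_\infty\sum_{i\in I_j}g_i\in\mathcal C_{2m}(I_j).$$

A multilinear polynomial is determined by its Boolean values. Therefore $B=\sum_j\hat\psi_j+\sum_ib_ig_i$, where $-b_i$ is the coefficient of $z_i^2$ in $B$. Since $b_i\ge4^m\Lambda$, summing over $j$ finishes the proof. □

**6.2. A weighted Bernstein inequality.** We use Bernstein's classical growth lemma [4, Chapter 4]. A polynomial of degree $d$ bounded by 1 on $[-1,1]$ is bounded by $e^{dt}$ inside the ellipse with semi-axes $\cosh t$ and $\sinh t$. In particular, it is bounded by $e^{d|v|}$ at every $v\in\mathbb C$.

**Lemma 6.2.** *There are absolute constants $c,C>0$ with the following property. If a polynomial $P(v_1,v_2)$ of degree at most $2r$ satisfies $|P|\le b\,(r^{-2}+v_1^2+v_2^2)$ on $[-1,1]^2$, then all its third derivatives are bounded in absolute value by $Cbr$ on $[-c/r,c/r]^2$.*

*Proof.* Let $N=2r+1$ and $\phi(v):=\sin(N\arcsin v)/(Nv)$. This is a polynomial of degree $2r$, with $\phi(0)=1$ and $|\phi(v)|\le\min(1,1/(N|v|))$ on $[-1,1]$.

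The product $P\,\phi(v_1)^2\phi(v_2)^2$ has degree at most $6r$ in each variable and is bounded by $3br^{-2}$ on the square. Applying the growth lemma in each variable bounds it by $3e^{12}br^{-2}$ for complex $|v_1|,|v_2|\le1/r$.

Likewise $|\phi|\le e^2$ for $|v|\le1/r$. By Schwarz's lemma, $|\phi|\ge\frac12$ for $|v|\le2c/r$ if $c$ is small. Hence $|P|\le48e^{12}br^{-2}$ on the polydisc of radius $2c/r$, and Cauchy's estimates give the result. □

## References

[1] P. Bak. Commensurate phases, incommensurate phases and the devil's staircase, *Rep. Prog. Phys.* **45** (1982), 587–629.

[2] P. Bernard. Existence of $C^{1,1}$ critical sub-solutions of the Hamilton–Jacobi equation on compact manifolds, *Ann. Sci. École Norm. Sup.* **40** (2007), 445–452.

[3] E. de Klerk, M. Laurent. Error bounds for some semidefinite programming approaches to polynomial minimization on the hypercube, *SIAM J. Optim.* **20** (2010), 3104–3120.

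[4] R.A. DeVore, G.G. Lorentz. *Constructive Approximation*, Springer, Berlin, 1993.

[5] G. Fantuzzi, F. Fuentes. Finite convergence and minimizer extraction in moment relaxations with correlative sparsity, arXiv:2502.01410.

[6] D. Grimm, T. Netzer, M. Schweighofer. A note on the representation of positive polynomials with structured sparsity, *Arch. Math.* **89** (2007), 399–403.

[7] D. Henrion, A. Le Franc, V. Magron. Slow convergence of the moment-SOS hierarchy for an elementary polynomial optimization problem, arXiv:2403.08329.

[8] M. Korda, V. Magron, R. Ríos-Zertuche. Convergence rates for sums-of-squares hierarchies with correlative sparsity, arXiv:2303.14824.

[9] J.B. Lasserre. Global optimization with polynomials and the problem of moments, *SIAM J. Optim.* **11** (2001), 796–817.

[10] J.B. Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity, *SIAM J. Optim.* **17** (2006), 822–843.

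[11] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy, *Math. Program.* **146** (2014), 97–121.

[12] J. Nie, J. Demmel. Sparse SOS relaxations for minimizing functions that are summations of small polynomials, *SIAM J. Optim.* **19** (2008), 1534–1558.

[13] J. Nie, Z. Qu, X. Tang, L. Zhang. A characterization for tightness of the sparse Moment-SOS hierarchy, arXiv:2406.06882.

[14] N. Robertson, P.D. Seymour. Graph minors II. Algorithmic aspects of tree-width, *J. Algorithms* **7** (1986), 309–322.

[15] H.D. Sherali, W.P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* **3** (1990), 411–430.

[16] H. Waki, S. Kim, M. Kojima, M. Muramatsu. Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity, *SIAM J. Optim.* **17** (2006), 218–242.
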